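# The price of bounded buffers in economic model predictive control with average constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic model predictive control (MPC) enforces average constraints by bounding the accumulated deviation from the required average, which physically is the content of a buffer. In this paper, we determine how much performance this costs, without assuming that optimal operation is steady or periodic. We consider nonlinear systems with compact constraints and Lipschitz cost and outputs which are incrementally stabilizable within their constraints, and whose average constraints have a unique Lagrange multiplier. We first show that the smallest achievable loss with a buffer of size $B$ is $(\kappa+o(1))/B$ as $B\to\infty$, and we identify $\kappa$ as the value of a lot scheduling problem over the optimal operating modes of the plant. As a second contribution, we obtain the optimal leading-order regret for buffers growing like $t^\alpha$ with $0<\alpha<1/2$. For inequality constraints with positive multipliers, we also obtain the exact frontier between regret and constraint violation on the scale $\sqrt t$. Finally, we give an MPC scheme without terminal conditions, with a horizon slightly longer than $B^2$, which attains the constant $\kappa$ without knowing the modes or the multiplier. A reactor example is solved in closed form.

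*Keywords:* Economic model predictive control, Average constraints, Dissipativity, Fundamental limitations

## 1. Introduction

Economic MPC optimizes a general performance criterion, and its closed loop need not settle at a steady-state. Constraints on long-run averages then have to be handled online. The schemes of [1, 2] do this by restricting the accumulated output. Müller, Angeli, Allgöwer, Amrit and Rawlings [1] allow a slack which is bounded or grows like $t^\alpha$, and they point out that a larger slack can improve performance. They also note that non-converging operation is acceptable when the outflows of a plant can be stored. This raises the question of what the ability to store is worth, and of how well any controller can perform with a given amount of it.

The guarantees in [1, 2], and those for transient performance and transient average constraints in [3, 4, 5], either compare the closed loop with the best steady-state or assume that this steady-state is optimal. However, the optimum under average constraints often requires time-sharing between regimes, each of which violates the constraints. This is classical in periodic control [6]. For controllable planar systems with $p$ average constraints, Bright [7] proved that the optimum is attained by alternating among $p+1$ periodic or stationary solutions, with growing dwell times and hence, in general, an unbounded buffer. A related gap between average and bounded-sum objectives is known on finite graphs [8], and upper bounds of order $1/B$ are familiar from queueing networks [9]. To our knowledge, the exact loss has not been determined for general nonlinear systems.

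Our standing assumptions are incremental stabilizability within compact constraints, Lipschitz cost and outputs, and uniqueness of the multiplier (Section 2). A first contribution (Section 4) is that, under these assumptions, the optimal average cost with a buffer of size $B$ is
$$J^*+\frac{\kappa+o(1)}{B}\qquad(B\to\infty),$$
where $J^*$ is the optimum without any buffer limit. The constant $\kappa$ is the value of a cyclic scheduling problem. Its products are the ergodic optimal modes of the plant, which may be steady, periodic, quasi-periodic or chaotic. Its setup costs are the least amounts of dissipation needed to pass between modes. Thus the separation of plant operation into scheduling and transition control, which is commonly adopted as a model (see, e.g., [10]), is asymptotically lossless. We also characterize when $\kappa=0$.

A second contribution (Section 5) concerns the growing slack of [1]. For equality constraints and $0<\alpha<1/2$, the optimal regret is $\kappa t^{1-\alpha}/(1-\alpha)$ to leading order. For inequality constraints with positive multiplier $\mu$, regret $r\sqrt t$ and violation $b\sqrt t$ are achievable if $r+\mu^Tb>\sqrt{8\kappa_\mu}$ and impossible if $r+\mu^Tb<\sqrt{8\kappa_\mu}$. Here $\kappa_\mu$ is the scheduling constant of a simplex. Whenever $\kappa_\mu>0$, a square-root loss is therefore unavoidable, although the plant is known and deterministic. As a third contribution (Section 6), we show that a receding horizon controller with a sufficiently long horizon attains $\kappa$.

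Several ingredients are borrowed. The storage function is Willems' available storage [11], as in the converse results of [12]. Our switching cost is a version of Mañé's action potential [13], and constrained minimizing measures are studied in [14]. The limit problem is a capacitated relative of the economic lot scheduling problem [15], and the passage to it is in the spirit of sharp-interface limits [16]. Discounting as a substitute for terminal conditions is used in [17] for periodic operation without average constraints.

## 2. Preliminaries and problem setup

### 2.1. Notation

The closed unit ball is $\mathbb B$, and $|q|_K$ is the distance from $q$ to a set $K$. Vector inequalities are componentwise. A *convex body* is a compact convex set with nonempty interior. If $K$ is a convex body, then $K+\varepsilon\mathbb B$ lies in a translate of $(1+C\varepsilon)K$, where $C$ depends only on $K$. We write $C$ for constants which may change from line to line.

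We use Carathéodory's theorem in the following form: the mean of a bounded random vector taking values in $\Xi\subseteq\mathbb R^d$ is a convex combination of at most $d+1$ points of $\Xi$.

### 2.2. Problem formulation

Consider the system
$$x(t+1)=f(x(t),u(t)),\qquad z(t):=(x(t),u(t))\in\mathbb Z. \tag{1}$$
The set $\mathbb Z$ is compact, $\mathbb X$ is its projection on the state space, and $f:\mathbb Z\to\mathbb X$ is continuous. The stage cost $\ell:\mathbb Z\to\mathbb R$ and the output $h:\mathbb Z\to\mathbb R^p$ are Lipschitz, and $H:=\max|h|$. A *trajectory* is a finite or infinite solution of (1). For a function $F$ on $\mathbb Z$, we write $F_T(z):=\sum_{k=0}^{T-1}F(z(k))$.

The average constraint is $h_T(z)/T\to0$. Its accumulated violation is the *buffer level*
$$q(t+1)=q(t)+h(z(t)). \tag{2}$$
Let $\Omega$ be the space of infinite trajectories, which is compact in the product topology, and let $\sigma$ be the left shift. Given a convex body $K\subset\mathbb R^p$, let $\Omega_B$ consist of those $z\in\Omega$ for which some choice of $q(0)$ gives $q(t)\in BK$ for all $t$. This set is compact, and $\sigma\Omega_B\subseteq\Omega_B$. The best performance available with buffer $BK$ is
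$$J_K(B):=\inf_{z\in\Omega_B}\ \liminf_{T\to\infty}\frac{\ell_T(z)}{T}. \tag{3}$$
It is nonincreasing in $B$ and unchanged by translations of $K$.

A *stationary process* is a $\sigma$-invariant Borel probability measure $P$ on $\Omega$. We write $P(F):=\int F(z(0))\,dP$, and $\mathbb X_P$ for the support of the law of $x(0)$. Define the convex function
$$\beta(v):=\min\{P(\ell):P\text{ stationary},\ P(h)=v\},\qquad J^*:=\beta(0). \tag{4}$$
Weak limits of the empirical measures $\frac1T\sum_{k<T}\delta_{\sigma^kz}$ are stationary. Hence no trajectory satisfying the average constraint has an average cost below $J^*$. We call $R(t):=\ell_t(z)-tJ^*$ the *regret*.

The following two assumptions are in force throughout the paper.

**Assumption 1.** *There exists $\gamma\in\mathcal K_\infty$ such that, for each $z\in\Omega$ and $x'\in\mathbb X$, some $z'\in\Omega$ with initial state $x'$ satisfies*
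$$\sum_{t=0}^\infty|z'(t)-z(t)|\le\gamma(|x'-x(0)|).$$
*We say that $z'$ tracks $z$.*

**Assumption 2.** *The function $\beta$ is finite near $0$ and differentiable at $0$. We set $\mu:=-\nabla\beta(0)$.*

**Remark 1.** Assumption 1 holds if $\mathbb Z=\mathbb X\times\mathbb U$ and $f$ is a uniform contraction in $x$, with any compact input set $\mathbb U$ (use the same inputs). It also holds for $x(t+1)=u(t)$ on $\mathbb X\times\mathbb X$, and for finite systems in which all states can be joined in a common number of steps. Assumption 2 expresses uniqueness of the Lagrange multiplier. By convexity of $\beta$, it holds for Lebesgue almost every feasible value of the required average. □

**Remark 2.** A buffer which is drained at a freely chosen rate $y(t)$ in a compact set is covered by treating $y$ as an input and replacing $h$ by $h-y$. The closed loop of [1], with horizon $N$, constraint set $\mathbb Y$ and slack exponent $\alpha$, keeps $h_t(z)$ within $O(N+t^\alpha)$ of $t\mathbb Y$. For $\mathbb Y=\{0\}$, this is the setting of Section 4 (if $\alpha=0$) and Section 5.1. The negative orthant is treated in Section 5.2. □

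## 3. Properties of optimal operation with average constraints

In this section, we construct the modes and their switching costs (Section 3.1), and then show that the buffer level can be moved cheaply (Section 3.2).

### 3.1. Dissipativity, modes and switching costs

**Lemma 1.** *There exists a continuous $\lambda:\mathbb X\to\mathbb R$ such that*
$$L(x,u):=\ell(x,u)-J^*+\mu^Th(x,u)+\lambda(x)-\lambda(f(x,u))\ge0\quad\text{on }\mathbb Z. \tag{5}$$

**Proof:** Let $s:=\ell-J^*+\mu^Th$, and let $c_s$ be its Lipschitz constant. Convexity of $\beta$ gives $P(s)\ge0$ for all stationary $P$.

Suppose that a finite trajectory had $s_T<-c_s\gamma(\operatorname{diam}\mathbb X)$. Tracking it again and again would give an infinite trajectory with negative average of $s$, and hence a stationary $P$ with $P(s)<0$. Therefore
$$\lambda(x):=\sup\{-s_T(z):T\ge0,\ x(0)=x\}$$
is finite. Assumption 1 gives $|\lambda(x)-\lambda(x')|\le c_s\gamma(|x-x'|)$, and the definition gives $\lambda(x)\ge-s(x,u)+\lambda(f(x,u))$. □

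Fix any continuous $\lambda$ satisfying (5). We call $L_T(z)$ the *dissipation* of $z$ up to time $T$. Since
$$L_T(z)=R(T)+\mu^Th_T(z)+\lambda(x(0))-\lambda(x(T)), \tag{6}$$
the loss caused by the buffer limit is
$$\Delta_K(B):=J_K(B)-J^*=\inf_{z\in\Omega_B}\liminf_{T\to\infty}\frac{L_T(z)}T\ \ge0.$$
We omit the subscript $K$ when it is clear.

By (6) and uniform continuity of $\lambda$, there is a nondecreasing function $\omega$, with $\omega(r)\to0$ as $r\to0$, such that tracking trajectories satisfy
$$|h_T(z')-h_T(z)|+|L_T(z')-L_T(z)|\le\omega(|x'-x(0)|)\qquad\text{for all }T. \tag{7}$$
Let $\bar\omega:=\omega(\operatorname{diam}\mathbb X)$.

A *chain* is a sequence of finite trajectories, called pieces. Its *jumps* are the distances between the final state of each piece and the initial state of the next. Sums along a chain are formed by reading the pieces consecutively.

**Lemma 2.** *Consider a finite chain and a state $x_0$, and count the distance from $x_0$ to the start of the chain as a jump. If the jumps are $e_1,\dots,e_n$, there is a trajectory from $x_0$ of the same length whose partial sums of $h$ and $L$ differ from those of the chain by at most $\sum_i\omega(e_i)$.*

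**Proof:** Replace the last piece by a trajectory which tracks it from the end of the preceding piece, and merge the two. Repeat this backwards, finishing with $x_0$. Each operation removes one jump $e_i$ and leaves the earlier jumps unchanged. By (7), it changes each partial sum by at most $\omega(e_i)$. □

**Lemma 3.** *Let a random vector $\xi$ take values in a bounded set $\Xi\subset\mathbb R^d$. There is a sequence $\xi_1,\xi_2,\dots$ in $\Xi$ such that, for all $n$ and all linear maps $A$,*
$$\Big|\sum_{j=1}^nA\xi_j-nA\,\mathbb E\xi\Big|\le(d+1)^2\sup_{\xi'\in\Xi}|A\xi'|.$$

**Proof:** Write $\mathbb E\xi$ as a convex combination of at most $d+1$ points, with weights $a_i$. At step $n$, choose a point which has so far been used fewer than $a_in$ times. Such a point exists because the previous counts sum to $n-1$. After step $n$, each count is at most $a_in+1$. The counts sum to $n$, so each differs from $a_in$ by at most $d+1$. □

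**Definition 1.** *A mode is an ergodic stationary process $P$ with $P(L)=0$. Its drift is $v_P:=P(h)$. For $x\in\mathbb X$ and $y$ in $\mathbb A:=\bigcup_{P\text{ mode}}\mathbb X_P$, the switching cost is*
$$\varphi(x,y):=\inf\Big\{\sum_{t=0}^\infty L(z(t)):\ z\in\Omega,\ x(0)=x,\ \liminf_{t\to\infty}|x(t)-y|=0\Big\}.$$

Trajectories in the support of a mode $P$ stay in $\mathbb X_P$ and dissipate nothing. The ergodic decomposition and Birkhoff's theorem [18] give the following fact.

**(E)** Let $Q$ be stationary with $Q(L)=0$ and $Q(h)=0$. Then $Q$-almost every $z$ has an associated mode $P_z$ with $x(0)\in\mathbb X_{P_z}\subseteq\mathbb X_Q$ and $h_m(z)/m\to v_{P_z}$. Moreover, $\int v_{P_z}\,dQ=0$. In particular, $0$ is a convex combination of the drifts of at most $p+1$ of these modes.

Every minimizer in (4) for $v=0$ is such a $Q$.

**Lemma 4.** *Let $x,x'\in\mathbb X$ and $y,y'\in\mathbb A$.*

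*(i) We have $\varphi(x',y)\le\varphi(x,y)+\omega(|x'-x|)$. Along every trajectory, $\varphi(x(0),y)\le L_T(z)+\varphi(x(T),y)$.*

*(ii) We have $\varphi(x,y')\le\varphi(x,y)+\varphi(y,y')$.*

*(iii) If $y,y'\in\mathbb X_P$ for a mode $P$, then $\varphi(y,y')=0$. Moreover, $\varphi(x,y)\le\omega(|x-y|)$.*

**Proof:** The first inequality in (i) follows from (7), since tracking preserves limit points. The second follows by concatenation.

For (ii), take a nearly optimal trajectory for $\varphi(x,y)$, stop it close to $y$, and apply (i).

For (iii), note that $P$-almost every trajectory dissipates nothing and has every point of $\mathbb X_P$ as a limit point. Such trajectories start arbitrarily close to $y$, so (i) gives $\varphi(y,y')=0$. The last claim follows from (i) and $\varphi(y,y)=0$. □

Consequently, for modes $P$ and $P'$, the number $\varphi(P,P'):=\varphi(y,y')\le\bar\omega$ does not depend on the choice of $y\in\mathbb X_P$ and $y'\in\mathbb X_{P'}$.

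### 3.2. Steering the buffer level

**Lemma 5.** *There is a nondecreasing function $\psi$, with $\psi(r)=o(r)$ as $r\to\infty$, such that the following holds. For all $x\in\mathbb X$ and $w\in\mathbb R^p$, some trajectory from $x$ of length $T\le(1+|w|)\psi(|w|)$ satisfies*
$$L_T\le\psi(|w|),\qquad|h_T-w|\le\psi(|w|),\qquad|h_t|_{[0,w]}\le\psi(|w|)\quad(t\le T),$$
*where $[0,w]$ is the segment from $0$ to $w$.*

**Proof:** Let $w\ne0$ and fix $\varepsilon\in(0,1)$. By Assumption 2, there is $\delta>0$, independent of $w$, and a stationary $Q$ with $Q(h)=\delta w/|w|$ and $Q(L)\le\varepsilon\delta$. Choose an integer $m\geq1$ with $\bar\omega\le\varepsilon\delta m$.

Apply Lemma 3 to $(h_m,L_m)$ under $Q$, and form a chain from the first $n=\lceil|w|/(\delta m)\rceil$ pieces. Up to a constant $C_\varepsilon$, the first $j$ pieces have output sum $jm\delta w/|w|$ and dissipation at most $\varepsilon jm\delta$.

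Lemma 2 introduces errors of at most $n\bar\omega\le\varepsilon|w|+C_\varepsilon$. Thus the three bounds hold with $2\varepsilon|w|+C_\varepsilon$ in place of $\psi(|w|)$, and $T\le C_\varepsilon(1+|w|)$. Take $\psi(r):=1+\inf_\varepsilon(2\varepsilon r+C_\varepsilon)$. □

We refer to this construction as *steering by $w$*. It links $\Delta$ to finite trajectories.

**Lemma 6.** *Fix a convex body $K$.*

*(i) There is a function $e(B)=o(B)$ such that, for large $B$, every trajectory of length $T\ge1$ whose levels stay in a translate of $BK$ satisfies*
$$L_T\ge T\,\Delta(B+e(B))-e(B).$$

*(ii) If $\Delta(B)<\infty$, there is $z^B\in\Omega_B$ with $L_T(z^B)\le T\Delta(B)$ for all $T$.*

**Proof:** (i) We may assume that the levels lie in $BK$. Let $D:=\operatorname{diam}K+1$ and $\psi_B:=\psi(DB)$, and take $B\ge\psi_B+\bar\omega$. Construct an infinite trajectory in rounds. In each round, track the given trajectory and then steer back to its initial level $q(0)$.

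By induction, each round starts within $\psi_B$ of $q(0)$, the steering distance is at most $DB$, and the level stays within $2\psi_B+\bar\omega$ of $BK$. Each round lasts at least $T$ steps and dissipates at most $L_T+\bar\omega+\psi_B$. The claim follows with $e(B)=C(2\psi_B+\bar\omega)$.

(ii) This is a standard argument (compare [19]). If the claim fails, compactness gives $T_0$ and $\delta>0$ such that each $z\in\Omega_B$ has some $T\le T_0$ with $L_T(z)\ge T\Delta(B)+\delta$. Applying this successively to shifts of $z$ gives $\liminf L_T(z)/T\ge\Delta(B)+\delta/T_0$ for every $z\in\Omega_B$. This contradicts the definition of $\Delta(B)$. □

## 4. Optimal performance with bounded buffers

### 4.1. Reduction to a scheduling problem

A *schedule* consists of modes $P_1,\dots,P_n$, durations $\tau_1,\dots,\tau_n>0$ and a point $q_0$. Its *path* is the polygon with vertices $q_i=q_{i-1}+\tau_iv_{P_i}$. The schedule is *cyclic* if $q_n=q_0$, in which case we set $P_{n+1}:=P_1$. Define
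$$\kappa(K):=\inf\left\{\frac{\sum_{i=1}^n\varphi(P_i,P_{i+1})}{\sum_{i=1}^n\tau_i}:\ \text{cyclic schedules with path in }K\right\}. \tag{8}$$
This value is finite by (E). It is invariant under translations of $K$, and $\kappa(aK)=\kappa(K)/a$ for $a>0$.

**Theorem 1 (Price of a bounded buffer).** *Suppose that Assumptions 1 and 2 hold. Then, for every convex body $K\subset\mathbb R^p$,*
$$\lim_{B\to\infty}B\,\big(J_K(B)-J^*\big)=\kappa(K).$$

**Proof:** *Part I: upper bound.* Fix a cyclic schedule in $K$ with total switching cost $\Phi$ and total duration $\tau$, and fix $\varepsilon\in(0,1)$. In this part, $C$ may depend on the schedule, and $C_\varepsilon$ also on $\varepsilon$. Neither depends on $B$.

The partial sums of $h-v_P$ along a mode need not be bounded, so we first rearrange the mode. We claim that, for each mode $P$ and all large $B$, there is an infinite chain of pieces of trajectories in $\operatorname{supp}P$, called a *tape*, such that for all $t$
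$$|h_t-tv_P|\le\varepsilon B,\qquad\#\{\text{jumps up to time }t\}\le\varepsilon t/B+C. \tag{9}$$

To prove this, let $c_p:=(p+2)^2$ and $m:=\lfloor\varepsilon B/(2H(c_p+1))\rfloor$. Fix an integer $k_0$ such that $2/(k_0m)\le\varepsilon/B$ for all large $B$. Draw a trajectory of length $k_0m$ from $P$. If
$$\max_{t\le k_0m}|h_t-tv_P|\le2Hm,$$
keep it as one piece. Otherwise, cut it into $k_0$ pieces of length $m$. In either case, the partial sums of $h-v_P$ within a piece are bounded by $2Hm$.

By Birkhoff's theorem, the probability of cutting tends to zero as $B\to\infty$. Hence the expected number of pieces is eventually at most $2$. Weight each piece by the probability of the trajectory it came from, and normalize. This gives a random piece whose sum of $h-v_P$ has mean zero, and whose mean length is at least $k_0m/2$.

Apply Lemma 3 to the vector formed by this sum and the length. Along the resulting chain, $|h_t-tv_P|\le(c_p+1)2Hm$, and the first $j$ pieces have total length at least $jk_0m/2-c_pk_0m$. This proves (9).

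Next, choose $\delta>0$ with $\omega(2\delta)\le\varepsilon$, and a finite $\delta$-net in each $\mathbb X_{P_i}$. For each pair of net points $y\in\mathbb X_{P_i}$ and $y'\in\mathbb X_{P_{i+1}}$, choose a finite trajectory from $y$ to within $\delta$ of $y'$ with dissipation at most $\varphi(P_i,P_{i+1})+\varepsilon$. These finitely many *connectors* have length at most $C_\varepsilon$. Any point of $\mathbb X_{P_i}$ can be linked to any point of $\mathbb X_{P_{i+1}}$ by one connector and two jumps of size at most $2\delta$.

Now give each index $i$ its own tape for $P_i$. Form a chain of $M:=\lfloor\eta B\rfloor$ rounds, where $\eta\in(0,1)$ is chosen below, starting at level $Bq_0$. In each round, and for $i=1,\dots,n$, read the next $\lfloor\tau_iB\rfloor$ steps of tape $i$. Then insert a connector to the state at which the following tape will be resumed.

Each tape is resumed where it was left, so its deviation in (9) does not accumulate over the rounds. Rounding and connectors contribute at most $C_\varepsilon$ per round. The level therefore stays within $n\varepsilon B+C_\varepsilon M$ of $BK$.

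There are at most $\varepsilon\tau M+C$ jumps inside the tapes, and $2nM$ jumps of size at most $2\delta$. Hence the errors in Lemma 2 are at most $C\varepsilon M+C$. Choose $\eta$ with $C_\varepsilon\eta\le\varepsilon$. For large $B$, we obtain a trajectory with levels in a translate of $(1+C\varepsilon)BK$ and
$$T\ge M(\tau B-n),\qquad L_T\le M(\Phi+C\varepsilon)+C.$$
Since $e(B)=o(M)$, Lemma 6(i) gives, after enlarging $C$,
$$\Delta\big((1+C\varepsilon)B\big)\le\frac{\Phi+C\varepsilon+o(1)}{\tau B}.$$
Let $B\to\infty$ and then $\varepsilon\to0$. Taking the infimum over schedules yields $\limsup B\Delta(B)\le\kappa(K)$.

*Part II: lower bound.* Let $\kappa':=\liminf B\Delta(B)$, which is finite by Part I, and choose $B_j\to\infty$ with $B_j\Delta(B_j)\to\kappa'$. Let $Q_j$ be a limit of empirical measures of $z^{B_j}$. It is stationary and concentrated on $\Omega_{B_j}$, with $Q_j(h)=0$ and $Q_j(L)\le\Delta(B_j)$. Passing to a subsequence, $Q_j$ converges weakly to a process $Q$ to which (E) applies.

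Let $\mathbb V$ be the linear span of the support of the law of $v_{P_z}$ under $Q$. Let $\mathcal M$ be the set of modes with drift in $\mathbb V$, so that $P_z\in\mathcal M$ almost surely.

The convex cone generated by the drifts of $\mathcal M$ is all of $\mathbb V$. Otherwise, some nonzero $\xi\in\mathbb V$ would satisfy $\xi^Tv_P\ge0$ on $\mathcal M$. The zero mean in (E) would force $\xi^Tv_{P_z}=0$ almost surely, contradicting the definition of $\mathbb V$. Representing a basis of $\mathbb V$ and its negatives in this cone, we find a finite set $\mathcal M_0\subseteq\mathcal M$ such that every $w\in\mathbb V$ has the form
$$w=\sum_{P\in\mathcal M_0}a_Pv_P,\qquad0\le a_P\le C|w|. \tag{10}$$

Fix $\theta\in(0,1)$ and an integer $n\ge1$, and then a small $\varepsilon>0$. Below, constants in $O(\varepsilon)$ may depend on $\theta$ and $n$, whereas $C$ does not.

Let $U_m$ be the set of $z\in\Omega$ for which some $P\in\mathcal M$ satisfies
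$$|x(0)|_{\mathbb X_P}<\varepsilon,\qquad|h_m(z)/m-v_P|<\varepsilon. \tag{11}$$
This set is open. By (E), we can fix $m$ with $Q(U_m)>1-\varepsilon^2$. Weak convergence then gives $Q_j(U_m)>1-\varepsilon^2$ for large $j$.

Put $b:=\lceil\theta B_j\rceil$ and $T:=nb$. Call $t$ *good* for $z$ if $\sigma^tz\in U_m$, and let $\nu(z)$ count the times $t<T$ which are not good. For large $j$, stationarity gives
$$\int\Big(L_T+\frac{\nu}{\varepsilon T}\Big)\,dQ_j\le T\Delta(B_j)+\varepsilon\le n\theta\kappa'+2\varepsilon.$$
Choose $z\in\Omega_{B_j}$ at which the integrand obeys this bound. Then $L_T(z)\le n\theta\kappa'+2\varepsilon$. Moreover, all but a fraction $O(\varepsilon)$ of the times in each block $I_k:=[kb,(k+1)b)$, $0\le k<n$, are good. For each good $t$, select a mode $P^t\in\mathcal M$ satisfying (11) for $\sigma^tz$.

The sums of $h(z(t))$ and of $h_m(\sigma^tz)/m$ over $I_k$ differ by at most $2mH$. Thus, for large $j$,
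$$\frac{q((k+1)b)-q(kb)}{B_j}=\theta w_k+O(\varepsilon), \tag{12}$$
where $w_k$ is the mean of $v_{P^t}$ over the good times in $I_k$.

By Carathéodory's theorem, $w_k$ is a convex combination of the drifts at no more than $p+1$ of these times. Assign to the corresponding modes durations equal to $\theta$ times their weights. List all selected modes *in the order of their times*, and start at $q(0)/B_j$. This is a schedule of duration $n\theta$. By (12), its path lies in $K+(H+1)\theta\mathbb B$ if $\varepsilon$ is small enough.

For consecutive selected times $t<t'$, Lemma 4 and (11) give
$$\varphi(P^t,P^{t'})\le\sum_{k=t}^{t'-1}L(z(k))+2\omega(\varepsilon).$$
The switching costs of this schedule therefore total at most $L_T(z)+2n(p+1)\omega(\varepsilon)$. For small $\varepsilon$, this is at most $n\theta\kappa'+1$.

It remains to close the schedule. Its displacement $w$ lies in $\mathbb V$, and $|w|\le C$. Use (10) to represent $-w/\lceil1/\theta\rceil$, and append $\lceil1/\theta\rceil$ copies of the resulting schedule. Each copy starts on the segment between the two former endpoints and has path length at most $C\theta$. At most $C/\theta$ switches are added, each costing at most $\bar\omega$.

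We have obtained a cyclic schedule of duration at least $n\theta$ in a translate of $(1+C\theta)K$. Hence
$$\frac{\kappa(K)}{1+C\theta}\le\kappa'+\frac{C}{n\theta^2}.$$
Letting $n\to\infty$ and then $\theta\to0$ proves $\kappa(K)\le\kappa'$. □

**Remark 3.** Theorem 1 shows that $\kappa(K)$ does not depend on the choice of $\lambda$. Its lower bound applies to every controller. In particular, if $\kappa(K)>0$, the scheme of [1] with $\mathbb Y=\{0\}$, $\alpha=0$ and fixed slack sets loses at least a constant times $1/N$ for large $N$, whatever its terminal ingredients. □

### 4.2. Calculating $\kappa(K)$

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold.*

*(i) We have $\kappa(K)=0$ if and only if there are at most $p+1$ modes with zero switching costs between any two of them, and with $0$ in the convex hull of their drifts. In particular, whether $\kappa(K)$ vanishes does not depend on $K$.*

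*(ii) If $p=1$ and no mode has zero drift, then*
$$\kappa([0,1])=\inf\frac{\sum_i\varphi(P_i,P_{i+1})}{\sum_i1/|v_{P_i}|}, \tag{13}$$
*where the infimum is over finite cyclic sequences of modes whose drifts alternate in sign.*

**Proof:** (i) Modes as described form a cyclic schedule of zero cost, which fits into $K$ after scaling.

Conversely, let $\kappa(K)=0$ and fix $\varepsilon>0$. Cover $\mathbb X$ by $n$ sets of diameter at most $\varepsilon$. Take a cyclic schedule whose ratio in (8) is at most $\varepsilon^2/n$. Repeat it periodically, and let $P(s)$ be its mode at time $s$. Averaging over $s$ shows that some window $[s,s+n/\varepsilon]$ contains switching costs totalling at most $\varepsilon$.

Pick a point of $\mathbb X_{P(s+k/\varepsilon)}$ for each $k=0,\dots,n$. Two of these points, at times $s_1<s_2$, are within $\varepsilon$ of each other. Hence $\varphi(P(s_2),P(s_1))\le\omega(\varepsilon)$. By the triangle inequality, the switching cost between any two modes used in $[s_1,s_2]$ is at most $2\varepsilon+\omega(\varepsilon)$, in either direction.

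Let $Q_\varepsilon$ be the time average of these modes. It satisfies $Q_\varepsilon(L)=0$ and $|Q_\varepsilon(h)|\le\varepsilon\operatorname{diam}K$. Let $Q$ be a weak limit along a sequence $\varepsilon\to0$. By (E), there are at most $p+1$ modes with $\mathbb X_P\subseteq\mathbb X_Q$ whose drifts have $0$ in their convex hull. Any two states $y,y'$ of these modes are limits of points $y_\varepsilon,y'_\varepsilon\in\mathbb X_{Q_\varepsilon}$. Lemma 4 gives
$$\varphi(y,y')\le\omega(|y-y_\varepsilon|)+2\varepsilon+\omega(\varepsilon)+\omega(|y'-y_\varepsilon'|)\to0.$$

(ii) An alternating sequence defines a schedule in which each mode traverses the whole interval. This proves "$\le$".

Conversely, divide any cyclic schedule into maximal runs of drifts with equal sign. A run lasts at most $1/|v|$, where $v$ is its drift of smallest modulus. Keep only the corresponding mode from each run, and let it traverse the interval. The total duration does not decrease, and by Lemma 4(ii) the switching cost does not increase. □

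If a steady-state with $h=0$ is optimal, it is a mode with zero drift and $\kappa(K)=0$. A positive constant measures an obstruction which is absent in that case: the constraints can be met optimally only by combining modes between which switching is costly.

**Example 1.** Let $x(t+1)=u(t)$ on the unit circle in $\mathbb R^2$. Take $h=x$, $\ell=|u-x|^a$ with $a\ge1$, and $K=\mathbb B$. Every point of the circle is a mode, and $\beta=0$ on the disc. Summation by parts gives, for $z\in\Omega_B$,
$$T=\sum_{t<T}x(t)^T\big(q(t+1)-q(t)\big)\le2B+B\sum_{t<T}|x(t+1)-x(t)|.$$
Jensen's inequality yields $\Delta(B)\ge B^{-a}$. For $B\ge1/2$, equality is attained by moving $q$ around the boundary of $BK$ along chords of unit length.

Thus $\kappa=1$ for $a=1$, with a continuum of modes. For $a>1$ we have $\kappa=0$, and varying $a$ shows that the resulting estimate $o(1/B)$ cannot be replaced by a fixed higher power of $1/B$.

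## 5. Using growing buffers to attain optimal performance

In this section, $q(0)=0$, so that $q(t)=h_t(z)$.

### 5.1. Polynomially growing slack

**Theorem 2 (Value of a growing slack).** *Suppose that Assumptions 1 and 2 hold. Let $K$ be a convex body and $0<\alpha\le1/2$.*

*(i) Every trajectory with $|q(t)/t^\alpha|_K\to0$ satisfies*
$$\liminf_{t\to\infty}\frac{L_t}{t^{1-\alpha}}\ge\frac{\kappa(K)}{1-\alpha}.$$

*(ii) For every $\varepsilon>0$ and every initial state, there is a trajectory with $q(t)\in t^\alpha K$ for all large $t$ and*
$$\limsup_{t\to\infty}\frac{L_t}{t^{1-\alpha}}\le\frac{\kappa(K)}{1-\alpha}+\varepsilon.$$

*If $\alpha<1/2$, both statements also hold with the regret $R(t)$ in place of $L_t$.*

**Proof:** Fix a small $\eta>0$, and set $t_j:=\lceil(1+\eta)^j\rceil$ and $B_j:=t_j^\alpha$. Since $\alpha\le1/2$, we have
$$B_j^2=O(t_{j+1}-t_j). \tag{14}$$
For large $j$, the sum $\sum_{i<j}(t_{i+1}-t_i)/B_i$ equals $t_j^{1-\alpha}/(1-\alpha)$ up to a factor $1+O(\eta)$.

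(i) For large $j$, the levels on $[t_j,t_{j+1}]$ lie in a translate of $(1+C\eta)B_jK$. Lemma 6(i), Theorem 1 and (14) give
$$L_{t_{j+1}}-L_{t_j}\ge\frac{t_{j+1}-t_j}{B_j}\Big(\frac{\kappa(K)}{1+C\eta}-o(1)\Big).$$
Sum over $j$, use that $L_t$ is nondecreasing, and let $\eta\to0$.

(ii) Let $K'$ be a homothetic copy of $K$, with ratio $1-\theta$, lying in the interior of $K$. Fix a large $j_0$. For each $j\ge j_0$, take the trajectory $z^{B_j}$ of Lemma 6(ii) for the body $K'$. At time $t_j$ (at time $0$ if $j=j_0$), steer to its initial level, and then track it until time $t_{j+1}$.

Inductively, the steering distance is at most $CB_j$. Steering takes $o(B_j^2)$ steps, so by (14) it finishes before $t_{j+1}$. Consequently, $q(t_{j+1})$ is within $\psi(CB_j)+\bar\omega=o(B_j)$ of $B_jK'$, which continues the induction.

For $j>j_0$, the level on $[t_j,t_{j+1}]$ stays within $o(B_j)$ of the convex hull of $B_{j-1}K'\cup B_jK'$. Hence $q(t)/t^\alpha$ is within $C\eta+o(1)$ of $K'$, and it eventually lies in $K$ if $\eta$ is small enough. The dissipation on this interval is at most
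$$(t_{j+1}-t_j)\Delta_{K'}(B_j)+o(B_j)=\frac{t_{j+1}-t_j}{B_j}\Big(\frac{\kappa(K)}{1-\theta}+o(1)\Big).$$
Summing, and choosing first $\theta$ and then $\eta$ small, proves (ii).

Finally, (6) gives $R(t)=L_t+O(t^\alpha)$, and $t^\alpha=o(t^{1-\alpha})$ if $\alpha<1/2$. □

### 5.2. Inequality constraints

Now consider the constraint $\limsup h_T/T\le0$, for which only an upper bound is imposed on $q(t)$. Suppose that all components of $\mu$ are positive. By (6), $J^*$ is then also the optimal value under this weaker constraint.

A controller may now build up unlimited credit and switch rarely. However, (6) charges for unused credit at the price $\mu$. The relevant buffer is the simplex
$$K_\mu:=\{q\in\mathbb R^p:\ q\le0,\ -\mu^Tq\le1\},\qquad\kappa_\mu:=\kappa(K_\mu).$$

**Theorem 3 (Square-root law).** *Suppose that Assumptions 1 and 2 hold and that all components of $\mu$ are positive. For $r\in\mathbb R$ and $b\in\mathbb R^p$, consider the requirement*
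$$R(t)\le r\sqrt t\quad\text{and}\quad q(t)\le b\sqrt t\qquad\text{for all large }t. \tag{15}$$
*If some trajectory satisfies (15), then $r+\mu^Tb\ge\sqrt{8\kappa_\mu}$. If $r+\mu^Tb>\sqrt{8\kappa_\mu}$, then (15) can be satisfied from every initial state.*

**Proof:** Put $A:=r+\mu^Tb$. Suppose that (15) holds. By (6), $a:=\liminf L_t/\sqrt t$ lies in $[0,A]$. Moreover,
$$-\mu^T\big(q(t)/\sqrt t-b\big)=\frac{R(t)-L_t+O(1)}{\sqrt t}+\mu^Tb\le A-a+o(1).$$
Thus, for every $\varepsilon>0$, eventually $q(t)/\sqrt t\in b+(A-a+\varepsilon)K_\mu$. Theorem 2(i) with $\alpha=1/2$ gives $a\ge2\kappa_\mu/(A-a+\varepsilon)$. Letting $\varepsilon\to0$, we obtain
$$2\kappa_\mu\le a(A-a)\le A^2/4.$$

Conversely, let $A>\sqrt{8\kappa_\mu}$. Apply Theorem 2(ii) with $\alpha=1/2$ and $K=b+(A/2)K_\mu$. For small $\varepsilon$, the resulting trajectory satisfies
$$\limsup_{t\to\infty}L_t/\sqrt t\le4\kappa_\mu/A+\varepsilon<A/2.$$
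For large $t$, it also satisfies $q(t)\le b\sqrt t$ and $-\mu^Tq(t)\le(A/2-\mu^Tb)\sqrt t$. Equation (6) now gives $R(t)\le r\sqrt t$ for large $t$. □

**Remark 4.** Under the assumptions of Theorem 3, every controller with $q(t)\le O(t^\alpha)$ for some $\alpha<1/2$ has $\limsup R(t)/\sqrt t\ge\sqrt{8\kappa_\mu}$. This value can be approached with $q(t)\le0$ for all large $t$. Hence, if $\kappa_\mu>0$, the slack of [1] improves the optimal order of the regret for equality constraints, whereas for inequality constraints no exponent $\alpha<1/2$ improves even its leading coefficient. □

## 6. Attaining the optimal performance with economic MPC

The construction in Theorem 1 requires the modes and their switching costs. We now show that a receding horizon controller does not need them.

Translate $K$ so that $0$ is an interior point, and let $q(0)=0$. At each time $t$, solve
$$\min_{\mathbf u(t)}\ \sum_{k=0}^{N-1}(1-\delta)^k\Big(\ell(x(k|t),u(k|t))+|q(k|t)|_{BK}\Big) \tag{16}$$
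subject to (1) and (2), with $x(0|t)=x(t)$ and $q(0|t)=q(t)$. Apply the first input of any minimizer. Problem (16) is always feasible and attains its minimum. Choose $\delta$ and $N$ as functions of $B$ such that
$$B^2\delta\to0,\qquad B^3\delta\to\infty,\qquad N\ge\frac{10\ln B}{\delta}. \tag{17}$$
For example, $\delta=1/(B^2\ln B)$ and $N=\lceil10B^2\ln^2B\rceil$ are admissible.

**Theorem 4 (Asymptotic optimality of economic MPC).** *Suppose that Assumptions 1 and 2 and condition (17) hold. As $B\to\infty$, the closed loop satisfies, uniformly in its initial state,*
$$\sup_{t\ge0}|q(t)|_{BK}=o(B),\qquad\limsup_{T\to\infty}\frac{\ell_T}{T}=J^*+\frac{\kappa(K)+o(1)}B.$$

**Proof:** Write $\varrho:=1-\delta$, $d:=|q|_{BK}$ and $c:=\ell-J^*+d$. Subtracting $J^*$ does not change the minimizers of (16). Let $V_n(x,q)$ be the optimal discounted sum of $c$ over $n$ steps, and let $V:=V_\infty$. Throughout, $B$ is large.

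The distance $d$ changes by at most $H$ per step. For $d\le B+H$ and $n\ge N-1$, condition (17) therefore gives
$$|V_n-V|\le\sum_{k\ge N-1}\varrho^k(C+B+kH)\le CB^{-4}\ln B\le\delta.$$
Write $V(t)$, $c(t)$ and $d(t)$ for values along the closed loop. Dynamic programming yields
$$c(t)+\varrho V(t+1)\le V(t)+2\delta\qquad\text{whenever }d(t)\le B. \tag{18}$$

We first bound $V$ from below. Along any trajectory starting with $d\le B+H$, equation (6) gives $R(T)\ge-CB-|\mu|d(T)$. Summation by parts shows that the discounted sum of $\ell-J^*$ is $\delta\sum_{T\ge1}\varrho^{T-1}R(T)$. The discounted sum of $c$ is thus at least
$$-CB+\tfrac12\sum_{T\geq0}\varrho^Td(T).$$
For $T\le d/(2H)$, we have $d(T)\ge d/2$ and $\varrho^T\ge1/2$. Hence
$$V(x,q)\ge\frac{d^2}{16H}-CB\qquad\text{if }d\le B+H. \tag{19}$$

Next, fix $\theta\in(0,1)$ and put $d_1:=\max|\ell-J^*|+1$. We claim that
$$V(x,q)\le\bar V:=\frac{\Delta((1-\theta)B)}\delta+CB\qquad\text{if }d\le d_1+H. \tag{20}$$

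Let $g(q):=\inf\{s\ge0:q\in sK\}$, which is a Lipschitz function. As long as $g(q)>a$, steer by $-aq/g(q)$. Since $\psi(r)=o(r)$, we can fix $a$, independently of $B$, so that each such maneuver ends with $g$ reduced by at least $a/2$, and never raises $g$ by more than $a/2$. Each maneuver takes a bounded number of steps.

Initially $g(q)\le B+C$. The level is therefore outside $BK$ for only a bounded number of steps, during which $d$ is bounded. After $O(B)$ steps, $g(q)\le a$. Now steer to the initial level of $z^{(1-\theta)B}$ and track this trajectory forever. During this last phase, the level stays within $o(B)$ of $(1-\theta)BK$, and hence inside $BK$.

The whole trajectory satisfies $L_T\le CB+T\Delta((1-\theta)B)$ for all $T$. By (6), the partial sums of $c$ satisfy a bound of the same form. Summation by parts proves (20).

Theorem 1 and (17) give $\delta\bar V=O(1/B)$ and $\bar V=o(B^2)$. We now show by induction that $V(t)\le\bar V$ and $d(t)\le B$ for all $t$. Both hold at $t=0$ by (20).

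- If $d(t)\le d_1$, then (20) gives $V(t+1)\le\bar V$.
- If $d(t)>d_1$, then $c(t)\ge1\ge\delta\bar V+2\delta$, and (18) gives $V(t+1)\le\bar V$.

In either case, (19) yields $d(t+1)^2\le16H(\bar V+CB)=o(B^2)$. This completes the induction and proves the bound on the level.

Finally, (18) gives $c(t)\le V(t)-V(t+1)+\delta\bar V+2\delta$, and $V(t)$ is bounded. Averaging, we obtain
$$\limsup_{T\to\infty}\frac{\ell_T}T-J^*\le\Delta((1-\theta)B)+CB\delta+2\delta=\frac{\kappa(K)/(1-\theta)+o(1)}B.$$
Since $\theta$ was arbitrary, the upper bound follows. The closed loop belongs to $\Omega_{B+o(B)}$, so Theorem 1 gives the matching lower bound. □

**Remark 5.** A hard limit $q(t)\in BK$ is obtained for large $B$ by running the scheme with $(1-\varepsilon)B$. This changes the constant to $\kappa(K)/(1-\varepsilon)$. We do not claim that the horizon in (17) is the shortest possible. □

## 7. Application to a reactor example

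Consider a mixing tank with concentration $x\in[0,1]$, feed $u\in[0,1]$ and dynamics
$$x(t+1)=\rho x(t)+(1-\rho)u(t),\qquad0<\rho<1.$$
The yield is of second order in the concentration, so $\ell=-x^2$. The mean feed is prescribed by $h=u-\bar u$, with $0<\bar u<1$. Assumption 1 holds by contraction, and the only feasible steady-state has cost $-\bar u^2$.

Every stationary process has $P(x)=P(u)$, and hence $P(\ell)\ge-P(u)$. Mixtures of the steady-states $0$ and $1$ attain equality. Thus $\beta(v)=-(\bar u+v)$ near zero, so Assumption 2 holds with $\mu=1$ and $J^*=-\bar u$. The choice $\lambda(x)=x/(1-\rho)$ gives $L=x(1-x)$. The modes are the steady-states $0$ and $1$, with drifts $-\bar u$ and $1-\bar u$.

The dissipation from $x$ under the input $u\equiv0$ is
$$W(x)=\frac{x}{1-\rho}-\frac{x^2}{1-\rho^2}.$$
This is a concave parabola with vertex at $(1+\rho)/2$. Every successor state $x^+$ satisfies $x^+\ge\rho x$ and $x^++\rho x\le1+\rho$. Therefore $W(x^+)\ge W(\rho x)$, which gives $W(x)\le L(x,u)+W(x^+)$. It follows that $\varphi(1,0)=W(1)=\rho/(1-\rho^2)$. By symmetry, $\varphi(0,1)$ has the same value.

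For $K=[0,1]$, formula (13) and Theorem 1 now give
$$J_K(B)=-\bar u+\frac{2\rho\,\bar u(1-\bar u)}{(1-\rho^2)\,B}+o(1/B).$$
Suppose instead that the accumulated feed may not exceed $t\bar u+O(1)$. By Theorem 3, the infimum of $\limsup R(t)/\sqrt t$ over all controllers is
$$4\sqrt{\frac{\rho\,\bar u(1-\bar u)}{1-\rho^2}}.$$
Both constants are positive for every admissible $\rho$ and $\bar u$.

## 8. Conclusions

In this paper, we determined the leading-order cost of enforcing average constraints with a large but finite buffer, for incrementally stabilizable systems with compact constraints, Lipschitz data and a unique multiplier. To this order, the plant enters only through the drifts of its optimal modes and the costs of switching between them. The same scheduling constant governs the value of a slowly growing slack and, for positive multipliers, the square-root frontier between regret and violation. A discounted MPC scheme without terminal conditions attains it. The case of non-unique multipliers, and the shortest horizon with which the constant can be attained, remain open.
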